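# Polynomial-Time Domain Adaptation with Dynamic Open-Set Targets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dynamic open-set domain adaptation, a learner has a labeled source task and a sequence of unlabeled target tasks in which unknown classes keep appearing. The label "unknown" is then a union of many classes, and such unions are computationally hard to learn even when every class is linearly separable. We ask when the evolution of the target removes this hardness, and find that the class proportions decide. If classes arrive one at a time and the matrix of proportions is well conditioned, we recover every class in polynomial time without knowing the proportions or the arrival times. The class distributions may drift, and the error does not grow with the horizon. We also prove a sharp threshold. Suppose that one class arrives at each of $N$ time stamps, and that its share later rises by at most a fraction $g$ of its initial value in total. Then efficient statistical query adaptation is possible if and only if $g=O(\log N/N)$.

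## 1 INTRODUCTION

Open-set domain adaptation transfers a classifier to an unlabeled target task that contains classes missing from the source. Wu and He [22] introduced its dynamic version, in which such classes appear over time. They identified two difficulties, evolving distributions and varying class proportions. They bounded the target error by a positive-unlabeled (PU) risk and a discrepancy. Their algorithm `OuterAdapter` minimizes this bound by gradient descent, pseudo-labeling the tasks in sequence.

However, a generalization bound does not say whether a good classifier can be found. If each unknown class is cut off by a halfspace, the known region is an intersection of halfspaces. There is strong evidence that learning such intersections takes superpolynomial time, even with labels [3, 20]. The dynamic setting offers something that the static one lacks, since the learner watches the union being assembled.

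We therefore ask: **which evolutions of the target make open-set adaptation computationally tractable?** Our contributions are as follows.

- **Algorithm:** `ReSplit` recovers all known and unknown classes in time polynomial in a condition number of the unknown proportions. It applies to any separators that are efficiently learnable from statistical queries. When the proportions keep varying, it tracks drifting classes over any horizon (Theorem 4.1).
- **Threshold:** Shrinking shares are harmless, but a vanishing amount of growth restores the hardness of the static problem. The transition is at relative growth $\Theta(\log N/N)$ (Corollary 4.4).
- **Arbitrary evolutions:** For any given matrix of proportions, a linear program determines an efficiently attainable error. If unknown classes may overlap, substantially improving on it would learn intersections of two halfspaces (Theorem 4.5).

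Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the bounds, Section 5 gives the algorithm, and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Open-Set and Gradual Adaptation

PU learning has finite-sample guarantees for VC classes [15, 17], and open-set label shift can be reduced to it [9]. These guarantees do not provide an efficient way to optimize over unions of unknown classes. In closed-set gradual adaptation, the bounds for self-training grow exponentially [13] or linearly [21] with the horizon. Our bound, under different assumptions, does not grow at all. Rivest and Sloan [18] showed that a teacher can make a hard concept learnable by presenting labeled subconcepts one at a time. In our setting the new classes are unlabeled and mixed with the old ones.

### 2.2 Learning from Mixtures

Recovering classes from mixtures with unknown proportions has been studied through identifiability and consistency, or through a learned posterior over the mixtures [2, 10, 19]. The efficient methods for noisy multiclass linear classification in [16], and those surveyed in [6], invert a given noise matrix. For singular matrices that problem is hard for statistical query algorithms [6]. Theorem 4.1 achieves a polynomial dependence on the conditioning without being given the matrix.

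We borrow several tools. Guessing a class prior to simulate statistical queries from PU data comes from [4]. The boosting weights come from MadaBoost [7], and inverting the cell frequencies of a classifier is in the spirit of [14]. The lower bound uses hidden Gaussian quadratures [5], a quadratic lift as in [20], and the correlation argument of [8]. What we add is a refinement step that squares the error of all pseudo-labels, and a way to conceal a hard instance while its classes arrive singly.

## 3 PRELIMINARIES

### 3.1 Notation

For a signed measure $\sigma$ on $\mathcal X$, let $\|\sigma\|=\sup_{|f|\le1}\int f\,d\sigma$, and let $\sigma|_R$ be its restriction to $R$. The $i$-th coordinate vector is $\mathbf e_i$. The task at time $t$ is
$$P_t=\sum_i\pi_{t,i}D_{t,i},$$
where $\pi_{t,i}$ is the share of class $i$ and $D_{t,i}$ is its distribution. The unlabeled targets are $P_1,\dots,P_N$. The source is labeled, so we treat its $C$ known classes as pure tasks at times $1-C,\dots,0$, with distributions $D_{0,i}$.

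A *statistical query* (SQ) [11] of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function under a chosen task, up to an error $\tau$.

We assume that the class $\mathcal H$ of separators has a *weak learner* with advantage $\theta\le1$ and running time $T$. On any distribution labeled by a member of $\mathcal H$, it makes queries $\psi(x,y)$ of tolerance $\theta$. It returns $f:\mathcal X\to[-1,1]$, computable in time $T$, with $\mathbb E[yf(x)]\ge\theta$.

For halfspaces with margin $\mu$ in the unit ball of $\mathbb R^d$, choosing the best signed coordinate gives $\theta=\mu/(3\sqrt d)$. Halfspaces on examples of bounded bit length also qualify, with no margin [1]. We take the weak learner to be deterministic. A randomized one only needs confidence amplification and a union bound.

### 3.2 Problem Definition

Fix a window length $W\ge C$. Let $I_t$ consist of the last $W$ time stamps up to $t$, or all of them if there are fewer. Let $A_t$ be the set of classes with a positive share in some task of $I_t$. Taking $W=N+C$ keeps the whole history.

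**Definition 3.1. (Separable Evolution)** An evolution is *separable with drift $\gamma$* if the following hold for all $t\ge0$, with the convention $A_{-1}=A_0$.

1. For distinct $i,j\in A_{t-1}\cup A_t$, some $h\in\mathcal H$ equals $+1$ almost surely under $D_{t,i}$ and $-1$ almost surely under $D_{t,j}$.
2. $A_t$ contains the known classes, and $|A_t\setminus A_{t-1}|\le1$.
3. $\|D_{t,i}-D_{t-1,i}\|\le\gamma$ for $i\in A_{t-1}$.

A partition $(R_i)_{i\in A_t}$ of $\mathcal X$ is *$\varepsilon$-accurate* if $D_{t,i}(R_i)\ge1-\varepsilon$ for every $i$. Merging the cells of the unknown classes then gives an open-set classifier with target error at most $\varepsilon$.

**Definition 3.2. (Condition Number)** The evolution has *condition number at most $\kappa$* if, for every $t\ge0$ and $i\in A_t$, there is $c\in\mathbb R^{I_t}$ with
$$\|c\|_1\le\kappa,\qquad \sum_{s\in I_t}c_s\,\pi_{s,\cdot}=\mathbf e_i .$$

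It follows that $\kappa\ge1$ and $|A_t|\le W$. It also follows that each $i\in A_t$ has share at least $1/\kappa$ in some task of $I_t$.

### 3.3 Challenges

To isolate a new class, the learner must subtract the old ones, which it knows only through its own pseudo-labels. This causes two difficulties.

1. **Error propagation:** Each subtraction multiplies the inherited error, so repeating it gives a bound exponential in $N$.
2. **Concealment:** A large initial share does not expose a whole class. A small part of it can stay entangled with older classes.

We show that the first difficulty can be removed, while the second is a real barrier.

## 4 COMPUTATIONAL BOUNDS

### 4.1 Well-Conditioned Evolutions

Throughout, let $L=75/\theta$.

**Theorem 4.1. (Upper Bound)** *Let $\xi=\min\{\varepsilon,\ \kappa^{-2}(22WL)^{-3}\}$. Consider a separable evolution with condition number at most $\kappa$ and drift*
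$$\gamma\le\frac{\xi}{16W^2L\kappa}.$$
*With probability at least $1-\delta$, `ReSplit` outputs an $\varepsilon$-accurate partition at every time stamp. It is an SQ algorithm, and it is given neither the shares nor the arrival times. It can be implemented with $\mathrm{poly}(W,\kappa,T,1/\theta,1/\varepsilon)\cdot\log(N/\delta)$ examples per task, in time polynomial in this number and $N$.*

**Remark.** For small drift, the theorem gives error $O(W^2\kappa\gamma/\theta)$ for every $N$. This holds even when $N\gamma\gg1$ and the source no longer resembles the target. For example, let $C=1$, and let each unknown class in turn live for two time stamps, with shares $1/2$ and $1/4$. Then $W=3$ gives $\kappa\le13$ at every horizon. Thus varying proportions, the second difficulty in [22], can be used to overcome the first.

### 4.2 A Sharp Threshold

In this subsection there is no drift, $W=N+C$, and unknown class $i$ arrives at time $i$ with share $\pi_{i,i}\ge\beta$. The evolution has *growth at most $g$* if every unknown class satisfies
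$$\sum_{t>i}(\pi_{t,i}-\pi_{t-1,i})_+\le g\,\pi_{i,i}.$$
Shares may fall freely, and the shares of the known classes are unrestricted. If newcomers only dilute the older classes, then $g=0$.

**Lemma 4.2.** *The condition number is at most $4Ne^{2gN}/\beta$.*

**Theorem 4.3. (Lower Bound)** *For every integer $p\ge1$ there is $B>0$ with the following property for all large $N$. There is a family of instances with common shares, $C=1$, $\beta\ge1/N$, and growth at most $B\ln N/N$. Their classes lie in the unit ball of $\mathbb R^d$, $d\le N^3$, and are pairwise separable with margin $N^{-10}$.*

*Every algorithm making $N^p$ queries of tolerance $N^{-p}$ has, on some instance and with probability $1-o(1)$, error at least $1/4-o(1)$ on $P_N$. This holds even if it is given the shares.*

**Corollary 4.4.** *Fix a function $g(N)\ge0$, and consider evolutions of growth at most $g(N)$ whose classes are pairwise separable with margin $\mu$. An SQ algorithm with final error $\varepsilon$, whose number of queries and inverse tolerance are $\mathrm{poly}(N,C,d,1/\mu,1/\beta,1/\varepsilon)$, exists if and only if*
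$$g(N)=O\!\left(\frac{\log N}{N}\right).$$

**Remark.** On the hard instances, never predicting "unknown" already has error $1/4+o(1)$. The barrier is purely computational, because PU risk minimization over intersections of $N$ halfspaces succeeds with polynomially many examples [15].

The same source and final task also arise from a history with $g=0$ (Appendix A.7). On that history `ReSplit` succeeds, while efficient SQ learners that ignore the historical tasks fail.

### 4.3 Arbitrary Evolutions

Wu and He also experiment with classes that arrive in pairs, disappear, or change at random. Our last result covers every such pattern when the shares are given.

Let $C=1$ and $\gamma=0$. Let $\Pi$ be any $N\times k$ matrix of unknown-class shares, and let $\lambda_t$ be the share of the known class. Each unknown class is separated from the known class with a margin, but unknown classes may now overlap. For $K\ge1$, define
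$$\Delta(K)=\max_i\ \pi_{N,i}\min_{\|c\|_1\le K}\|c\Pi-\mathbf e_i\|_1 .$$

**Theorem 4.5.** *The following hold for every $\Pi$.*

*(a) With margin $\mu$, final error $O(k\sqrt d/\mu)\,\Delta(K)+\varepsilon$ is attainable with high probability in time $\mathrm{poly}(N,k,K,d,1/\mu,1/\varepsilon)$.*

*(b) Let $\lambda_N>0$ and $\Delta(K)\ge2/K$. Suppose that a learner, not necessarily SQ, uses at most $K/10$ examples. Suppose that on all instances with matrix $\Pi$, dimension $d+1$ and margin $\mu/\sqrt2$, it has final error at most $\varepsilon\min\{\lambda_N,\Delta(K)/2\}$ with probability $9/10$. Then, with polynomial overhead, it learns intersections of two $\mu$-margin halfspaces in $\mathbb R^d$ from positive and negative examples, to error $\varepsilon$ with probability $4/5$.*

**Remark.** Intersections of two margin halfspaces can be learned in quasi-polynomial time [12], and we know of no distribution-free polynomial-time algorithm. If two classes enter together and keep a fixed ratio, then $\Delta(K)$ is at least the smaller of their final shares for every $K$. This is what happens when whole classes are added in pairs, as in the Office benchmarks of [22].

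## 5 PROPOSED ALGORITHM

### 5.1 `ReSplit`

We describe one time stamp $t$, assuming that all tasks in $I_{t-1}\cup I_t$ are mixtures of the same distributions $D_i=D_{t,i}$. Appendix A.5 absorbs the drift into the query tolerance $\tau$. The basic routine solves a PU problem with an unknown prior and corrupted inputs.

**Lemma 5.1. (Split)** *Let $\nu_+,\nu_-$ be nonnegative measures of mass at most $2$ each. Assume that $\nu_+=0$ or that a member of $\mathcal H$ separates them. Let $F,G$ be signed measures with*
$$\|F-\nu_+-a\nu_-\|\le\eta,\qquad\|G-\nu_-\|\le\eta$$
*for some unknown $a\in[-1,1]$. Given queries of tolerance $\eta$ to $F$ and $G$, a routine $\mathrm{Split}_\eta(F,G)$ finds, in time $\mathrm{poly}(T,1/\eta)$, a set $S$ with $\nu_+(S^c)+\nu_-(S)\le L\eta$.*

**Demixing.** An accurate partition can stand in for the missing shares.

**Lemma 5.2.** *Suppose that a $u$-accurate partition for the classes of a window is given, where $\kappa W\tau\le u\le1/8$. Linear programming finds combinations $\hat D_i$ of the tasks in that window, with coefficients of $\ell_1$-norm at most $\kappa$, such that*
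$$\hat D_i=D_i+\sum_lE_{il}D_l,\qquad\sum_l|E_{il}|\le8u .$$

**Detection.** Inside an old cell $R_j$, the new task consists almost entirely of class $j$ and the newcomer. We compute $S_j=\mathrm{Split}_{8\xi}(P_t|_{R_j},\hat D_j|_{R_j})$ and move all the sets $R_j\cap S_j$ into one new cell. We keep the cells whose estimated mass reaches $1/(2\kappa)$ in some task of $I_t$, and merge the others into any kept cell.

**Lemma 5.3.** *Let $u=9W\kappa L\xi\le1/(16\kappa)$ and $\kappa W\tau\le\xi$. Detection turns a $\xi$-accurate partition for $A_{t-1}$ into a $u$-accurate partition for $A_t$.*

**Refinement.** The loss in accuracy is repaired in two passes. The first pass computes $S_{ij}=\mathrm{Split}_\eta(\hat D_i|_{R_j},\hat D_j|_{R_j})$ for all $i\ne j$ and forms the set of suspicious points
$$Z=\bigcup_{i\ne j}(R_j\cap S_{ij}).$$
The second pass runs $\mathrm{Split}_\eta(\hat D_i|_Z,\hat D_j|_Z)$ for each pair $i<j$. Class $i$ wins on the returned set, and class $j$ wins on its complement. A point of $Z$ is reassigned to the class that wins all its comparisons, if there is one.

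**Lemma 5.4.** *Let $\kappa W\tau\le u\le1/16$ and $\max\{16u^2,\kappa\tau\}\le\eta\le u/(2WL)$. Refinement turns a $u$-accurate partition into a $4WL\eta$-accurate one.*

The error therefore falls from $u$ to $O(WLu^2)$. In both passes, each interfering class has a coefficient $O(u)$ and also has mass $O(u)$ in the region being examined.

**Algorithm 1: `ReSplit`**

1. Set $\xi$ as in Theorem 4.1, $\eta=\xi/(8WL)$, and $\tau=\eta/\kappa$.
2. Initialize the partition by running $\mathrm{Split}_\eta$ on each pair of source classes and taking the winner of all comparisons (any class if there is none).
3. For $t=1,\dots,N$:
   - demix the window $I_{t-1}$ and run detection;
   - demix the window $I_t$ and run refinement;
   - output the partition.

### 5.2 Discussion

**Relation to `OuterAdapter`.** Split selects its output by the PU risk of [22, Lemma 4.3], with the 0–1 loss and the prior set to one. The two algorithms treat the history differently. `ReSplit` keeps the unknown classes apart, and it revises the labels of old classes at every time stamp.

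**Limitations.** We assume exact separability and measure drift in total variation, which is stricter than a discrepancy restricted to $\mathcal H$. The polynomials are large, and we report no experiments. Theorem 4.3 applies only to SQ algorithms. Theorem 4.5(b) uses overlapping unknown classes, so it is not a converse to Theorem 4.1.

## 6 CONCLUSION

The history of an open-set target is a computational resource, and its value depends on how the class proportions vary. Well-conditioned proportions allow polynomial-time adaptation with no accumulation of error. With one arrival per time stamp, the worst-case SQ complexity is polynomial exactly when the relative growth of the shares is $O(\log N/N)$.

## A APPENDIX

### A.1 Proof of Lemma 5.1

Let $\nu$ be the measure on $\mathcal X\times\{\pm1\}$ that gives $\nu_\pm$ the label $\pm1$. Try every $a'$ in a grid on $[-1,1]$ of spacing at most $\eta$. One of them has $|a'-a|\le\eta/2$, and hence $\|F-a'G-\nu_+\|\le3\eta$. For this $a'$ and any $|\psi|\le1$, querying
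$$\int\psi(x,1)\,d(F-a'G)+\int\psi(x,-1)\,dG$$
estimates $\int\psi\,d\nu$ within $7\eta$. Of this error, $4\eta$ comes from the corruption and $3\eta$ from the tolerance.

Start with $f_0=0$. In round $r$, put $m_r(x,y)=\min\{1,e^{-yf_r(x)}\}$ and $M_r=\int m_r\,d\nu$. Run the weak learner, answering a query $\psi$ by the ratio of the estimates of $\int\psi m_r\,d\nu$ and $M_r$. Let $h_r$ be its output, or zero if it gives no valid output within time $T$. Set $f_{r+1}=f_r+\eta h_r$.

Suppose that $\nu_+\ne0$ and $M_r\ge21\eta/\theta$. The answers are then within $14\eta/(M_r-7\eta)\le\theta$ of the means under $m_r\nu/M_r$. Therefore $\int yh_rm_r\,d\nu\ge\theta M_r\ge21\eta$.

Let $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z<0$. Its derivative $-\min\{1,e^{-z}\}$ is 1-Lipschitz, and $\nu$ has mass at most $4$. So the potential $\int\phi(yf_r)\,d\nu$ falls by at least $21\eta^2-2\eta^2$ in this round.

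The potential is nonnegative and starts at no more than $4$. Hence some $r\le\lceil\eta^{-2}\rceil$ has $M_r<21\eta/\theta$. For this $r$, the set $S=\{f_r>0\}$ satisfies $\nu_+(S^c)+\nu_-(S)\le M_r$.

Take as candidates the sets from all grid values and all rounds up to $\lceil\eta^{-2}\rceil$. Add $\emptyset$, which handles the case $\nu_+=0$. Return the candidate with the largest estimate of $(F-2G)(S)$. This estimate is within $6\eta$ of
$$\nu_+(\mathcal X)-\big[\nu_+(S^c)+(2-a)\nu_-(S)\big].$$
Since $1\le2-a\le3$, the returned set has error at most $63\eta/\theta+12\eta\le L\eta$. ∎

### A.2 Proof of Lemma 5.2

Let $\Pi$ be the share matrix of the window, and let $M_{ij}=D_i(R_j)$. Each row of $M-I$ has $\ell_1$-norm at most $2u$. Querying $P_s(R_j)$ gives a matrix $Y$ that is entrywise within $\tau$ of $\Pi M$. Thus $\|cY-c\Pi M\|_1\le u$ whenever $\|c\|_1\le\kappa$.

Find $c$ with $\|c\|_1\le\kappa$ and $\|cY-\mathbf e_i\|_1\le3u$. The vector of Definition 3.2 is feasible. For any solution, $y=c\Pi$ satisfies
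$$\|y-\mathbf e_i\|_1\le\|yM-\mathbf e_i\|_1+\|y(M-I)\|_1\le4u+2u\,(1+\|y-\mathbf e_i\|_1).$$
Hence $\|y-\mathbf e_i\|_1\le6u/(1-2u)\le8u$. Take $\hat D_i=\sum_sc_sP_s=\sum_ly_lD_l$. It can be queried with tolerance $\kappa\tau$. ∎

### A.3 Proof of Lemma 5.3

Let $*$ be the new class and $\pi_*$ its share in $P_t$, with $\pi_*=0$ if there is none. A new class occurs in no other task of $I_t$, so it has $\pi_*\ge1/\kappa$.

Apply Lemma 5.1 with $\nu_+=\pi_*D_*|_{R_j}$, $\nu_-=D_j|_{R_j}$ and $a=\pi_{t,j}$. The other old classes contribute at most $\xi$ to $P_t(R_j)$, and $\|\hat D_j-D_j\|\le8\xi$. Therefore
$$\pi_*D_*(R_j\setminus S_j)+D_j(R_j\cap S_j)\le8L\xi .$$
After the move, an old class has mass at most $\xi+8L\xi\le u$ outside its cell. The new class has mass at most $8W\kappa L\xi\le u$ outside its cell.

The cell of a class in $A_t$ has mass at least $(1-u)/\kappa$ in some task of $I_t$. Every other cell has mass at most $u$ in all those tasks. Since $\tau\le u\le1/(16\kappa)$, exactly the cells of $A_t$ are kept. Merging only enlarges them. ∎

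### A.4 Proof of Lemma 5.4

Lemma 5.2 gives $1+E_{ii}\in[1/2,3/2]$. In the first pass, apply Lemma 5.1 with
$$\nu_+=(1+E_{ii})D_i|_{R_j},\qquad\nu_-=(1+E_{jj})D_j|_{R_j},\qquad a=\frac{E_{ij}}{1+E_{jj}}\in[-1,1].$$
The two remainders are $\sum_{l\ne i,j}E_{il}D_l|_{R_j}$ and $\sum_{l\ne j}E_{jl}D_l|_{R_j}$. Each has norm at most $8u^2\le\eta$, because $D_l(R_j)\le u$ for $l\ne j$. Hence
$$D_i(R_j\setminus S_{ij})+D_j(R_j\cap S_{ij})\le2L\eta .$$
For every class $i$, it follows that
$$D_i(Z)\le D_i(R_i^c)+\sum_{l\ne i}D_i(R_i\cap S_{li})\le u+2WL\eta\le2u,$$
$$D_i(Z^c\setminus R_i)\le\sum_{j\ne i}D_i(R_j\setminus S_{ij})\le2WL\eta .$$

In the second pass, take $\nu_+=(1+E_{ii})D_i|_Z$, $\nu_-=(1+E_{jj})D_j|_Z$ and $a=0$. The remainders have norm at most $8u\cdot2u\le\eta$. Thus class $i$ loses each comparison on a subset of $Z$ of $D_i$-mass at most $2L\eta$. Its error is at most $2WL\eta$ on $Z$ and at most $2WL\eta$ off $Z$. ∎

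### A.5 Proof of Theorem 4.1

Answer each query within $\tau/2$ using fresh examples. At time $t$, replace $D_{s,i}$ by $D_{t,i}$ in all tasks $s\in I_{t-1}\cup I_t$. Each task changes by at most $W\gamma\le\tau/2$. The answers are therefore $\tau$-accurate for the drift-free tasks of Section 5.1.

We show by induction that every output is $\xi/2$-accurate. By Lemma 5.1, the initial partition has error at most $WL\eta\le\xi/2$.

If the claim holds at time $t-1$, the old partition is $\xi$-accurate at time $t$, since $\gamma\le\xi/2$. Put $u=9W\kappa L\xi$. The choices of $\xi,\eta,\tau$ give $u\le1/(16\kappa)$, $\kappa W\tau\le\xi$, $\kappa\tau=\eta$, and
$$16u^2=1296\,W^2\kappa^2L^2\xi^2\le\frac{\xi}{8WL}=\eta\le\frac{u}{2WL}.$$
Here we used $8\cdot1296\le22^3$. Lemma 5.3 yields a $u$-accurate partition for $A_t$, and Lemma 5.4 improves its error to $4WL\eta=\xi/2$. The cells of the known classes keep their names throughout.

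Each time stamp makes $q=\mathrm{poly}(W,\kappa,T,1/\theta,1/\varepsilon)$ queries, and each task is used at no more than $W+1$ time stamps. By Hoeffding's inequality and a union bound, $O(\tau^{-2}\log(qN/\delta))$ examples per query suffice.

The new label of a point is computed from its previous label and polynomially many weak hypotheses. The evaluation cost thus grows only linearly in $t$, and the total time is polynomial. ∎

### A.6 Proof of Lemma 4.2

Let $r_t$ be the vector of unknown-class shares at time $t$, with $r_0=0$. Put $m_i=\pi_{i,i}\mathbf e_i$. Let $Q_{ti}=(\pi_{t-1,i}-\pi_{t,i})/\pi_{i,i}$ for $t>i$, and $Q_{ti}=0$ otherwise. Then
$$m_t=(r_t-r_{t-1})+\sum_{i<t}Q_{ti}m_i .$$
The share of class $i$ rises by at most $g\pi_{i,i}$ in total, so it falls by at most $(1+g)\pi_{i,i}$. Hence $\sum_t|Q_{ti}|\le1+2g$.

The lower triangular matrix $G=(I-Q)^{-1}$ satisfies $G=I+GQ$. Downward induction on $i$ gives $|G_{ti}|\le(1+2g)^{t-i}$. Therefore
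$$\mathbf e_t=\pi_{t,t}^{-1}\sum_{i\le t}G_{ti}(r_i-r_{i-1})$$
has coefficients of $\ell_1$-norm at most $2Ne^{2gN}/\beta$. Canceling the known classes with the source tasks at most doubles this norm. ∎

### A.7 Proof of Theorem 4.3 and Corollary 4.4

Set
$$\ell=8p+24,\quad B=4\ell(p+1),\quad g=\frac{B\ln N}{N},\quad\rho=e^{g/(4\ell)},\quad\zeta=N^{-4},\quad\tau=N^{-p}.$$
Then $\rho^\ell\le1+g/2$ for large $N$, and $\rho^N=N^{p+1}$. Implied constants may depend on $p$.

**A moving quadrature.** The Gauss–Hermite rule with $n$ nodes has positive weights and reproduces the moments of $\mathcal N(0,1)$ up to degree $2n-1$. The rules with $\ell$ and $\ell+1$ nodes have no node in common.

In either rule, replace each node by the uniform law on an interval contained in its $5N^{-3}$-neighborhood. The matrix of moments of degrees $0,\dots,n-1$ is then an $O(N^{-3})$ perturbation of a fixed invertible Vandermonde matrix. So these moments can be restored exactly by changing the weights by factors $1+O(N^{-3})$.

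Apply this to the rule with $\ell+1$ nodes, using intervals of half-width $\zeta$ centered at the nodes. Call the resulting density $b_0$.

Let $z_r,\omega_r$ be the nodes and weights of the rule with $\ell$ nodes, indexed modulo $\ell$. Give class $i$ the interval $J_i$ with center $z_i+4i\zeta$ and half-width $\zeta$. For $t\ge\ell$, the classes $t-\ell<i\le t$ use each node once. We obtain weights $\omega_{t,i}=\omega_i(1+O(N^{-3}))$ for which the density
$$b_t=\sum_{t-\ell<i\le t}\omega_{t,i}\,\mathrm{Unif}(J_i)$$
has Gaussian moments up to degree $\ell-1$. For $t<\ell$, put $\omega_{t,i}=\omega_i$.

**Shares.** Let $\pi_{t,i}=\rho^{t-i}\omega_{t,i}/4$ for $0\le t-i<\ell$, and $\pi_{t,i}=0$ otherwise. The known class takes the rest, which is at least $1/2$. Initial shares are $\Omega(1)$, and the growth is at most $\rho^\ell-1+O(N^{-3})\le g$.

**Classes.** Fix a unit vector $v\in\mathbb R^N$. Let $\Gamma_b$ be the law of $x$ when $\langle v,x\rangle$ has density $b$ and the orthogonal component is an independent standard Gaussian. With $\tilde x=(1,x)$, define
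$$\Phi(x)=\frac{\tilde x\tilde x^\top}{|\tilde x|^2}\oplus0,\qquad o_i=0\oplus\mathbf e_i .$$
These are unit vectors in dimension $(N+1)^2+N$. The known class and the unknown classes are
$$D_0=\Phi(\Gamma_{b_0}),\qquad D_i=\rho^{i-N}\,\Phi(\Gamma_{\mathrm{Unif}(J_i)})+(1-\rho^{i-N})\,\delta_{o_i}.$$
Finally, condition the orthogonal component to have length at most $2\sqrt N$. This changes each distribution by at most $2e^{-N/2}$ in norm, and it ensures $|\tilde x|^2\le5N$.

The quadratic $4\zeta^2-(\langle v,x\rangle-z_i-4i\zeta)^2$ equals $\langle H_i,\tilde x\tilde x^\top\rangle$ for a matrix with $\|H_i\|_F=O(1)$. It is at least $3\zeta^2$ when $\langle v,x\rangle\in J_i$. It is at most $-5\zeta^2$ on all other intervals, including those of $b_0$. The vector $H_i\oplus(2\mathbf e_i-\mathbf 1)$ has length $O(\sqrt N)$. It therefore separates class $i$ from all other classes with margin $\Omega(N^{-9.5})\ge N^{-10}$.

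**Indistinguishability.** Ignore the conditioning for the moment. For $t\ge\ell$, the part of $P_t$ that comes from unknown classes and depends on $v$ is
$$\tfrac14\rho^{t-N}\,\Phi(\Gamma_{b_t}).$$
For $t<\ell$, that part has mass at most $\rho^{\ell-N}/4\le N^{-p-1}$. Define reference tasks by replacing every $\Gamma_b$ with $\mathcal N(0,I)$. They do not depend on $v$.

Normalized random sign vectors give a set $V$ of $e^{\Omega(\sqrt N)}$ unit vectors with $|\langle v,v'\rangle|\le N^{-1/4}$ for $v\ne v'$. Fix $b\in\{b_0,b_\ell,\dots,b_N\}$, and let $f$ be its ratio to the Gaussian density. Then $\|f\|_2^2\le\sup f\le N^5$.

Put $F_v(x)=f(\langle v,x\rangle)-1$. The Hermite coefficients $\hat f_1,\dots,\hat f_{\ell-1}$ vanish. So in $L^2(\mathcal N(0,I))$, for $v\ne v'$,
$$|\langle F_v,F_{v'}\rangle|=\Big|\sum_{j\ge\ell}\hat f_j^{\,2}\langle v,v'\rangle^j\Big|\le N^{5-\ell/4}=N^{-2p-1}.$$
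Suppose that a query $\psi$ has $\langle\psi\circ\Phi,F_v\rangle>\tau/2$ for $m$ vectors $v\in V$. Applying Cauchy–Schwarz to the sum of these $F_v$ gives
$$m^2\tau^2/4\le mN^5+m^2N^{-2p-1}.$$
Hence $m\le8N^{2p+5}$. The same bound holds for the opposite sign. Each task involves at most two of the densities $b$. For all but $32N^{2p+5}$ vectors $v$, the reference answer is thus within $\tau/2+2N^{-p-1}+2e^{-N/2}\le\tau$ of the true value.

Fix the algorithm's coins and run it on the reference answers. Let $S$ be the region that it declares unknown, and count the indicator of $S$ as one more query. All these queries exclude only polynomially many $v\in V$.

For every other $v$, the answers are valid. Moreover, $|D_0(S)-U(S)|\le2\tau$, where $U$ is the conditioned version of $\Phi(\Gamma_{b_N})$. The error on $P_N$ is therefore at least
$$\tfrac12D_0(S)+\tfrac14\big(1-U(S)\big)\ge\tfrac14-\tfrac\tau2 .$$
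Averaging over the coins and over $v\in V$ proves the theorem.

**A history without growth.** Give each class $i\le N-\ell$ share $1/4$ at time $i$ and zero afterwards. Give each later class its final share $\pi_{N,i}$ from its arrival onwards. This history has $g=0$ and the same source and final task.

**The corollary.** If $g(N)=O(\log N/N)$, Lemma 4.2 makes $\kappa$ polynomial, and Theorem 4.1 applies. Conversely, take a polynomial SQ algorithm and $\varepsilon=1/5$. The bounds on $d$, $1/\mu$ and $1/\beta$ in Theorem 4.3 do not depend on $p$. So the algorithm makes at most $N^p$ queries of tolerance at least $N^{-p}$ for some fixed $p$. If $g(N)N/\ln N$ is unbounded, it exceeds the corresponding $B$ infinitely often, which contradicts Theorem 4.3. ∎

### A.8 Proof of Theorem 4.5

Write $\Delta=\Delta(K)$, and let $D_0$ be the known class.

**(a)** For each $i$, take a minimizing $c$ and set $F=\pi_{N,i}\sum_tc_t(P_t-\lambda_tD_0)$. Then $\|F-\pi_{N,i}D_i\|\le\Delta$. Run $\mathrm{Split}_\eta(F,D_0)$ with $\eta=\Delta+\varepsilon/(kL)$, querying the tasks with tolerance $\eta/(2K)$. It returns $S_i$ with
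$$\pi_{N,i}D_i(S_i^c)+D_0(S_i)\le L\eta .$$
Declaring $\bigcup_iS_i$ unknown has error at most $kL\Delta+\varepsilon$, where $L=225\sqrt d/\mu$.

**(b)** By the minimax theorem,
$$\min_{\|c\|_1\le K}\|\mathbf e_i-c\Pi\|_1=\max_{\|z\|_\infty\le1}\big(z_i-K\|\Pi z\|_\infty\big).$$
Take the index $i$ that attains $\Delta$, and a maximizing $z$. Then $\pi_{N,i}z_i\ge\Delta$ and $\|\Pi z\|_\infty\le1/K$. Put
$$a_t^\pm=\sum_j\pi_{t,j}(\pm z_j)_+ .$$
We have $|a_t^+-a_t^-|\le1/K$ for all $t$. Also $a_N^+\ge\Delta$, and hence $a_N^-\ge\Delta/2$.

Consider an intersection of two $\mu$-margin halfspaces with unit normals $w_+$ and $w_-$. Let $D_0$ be the law of its positive examples. Write the law of its negative examples as $U=U_++U_-$, where $U_\pm$ is a nonnegative measure supported on $\{\langle w_\pm,x\rangle\le-\mu\}$.

Add one coordinate, with unit vector $o$. Let class $j$ consist of $|z_j|\,U_{\operatorname{sign}z_j}$, with its remaining mass at $o$. One of the vectors $(w_\pm,-1)/\sqrt2$ separates it from $D_0$ with margin $\mu/\sqrt2$. The task $P_t$ is $\lambda_tD_0+a_t^+U_++a_t^-U_-$ plus an atom at $o$.

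This task is within statistical distance $1/K$ of
$$\lambda_tD_0+a_t^+U+(1-\lambda_t-a_t^+)\,\delta_o,$$
which can be sampled using only positive and negative examples. Running the learner on these substitutes changes its success probability by at most $1/10$. With probability at least $4/5$, the region $S$ that it declares unknown therefore satisfies
$$\lambda_ND_0(S)+\tfrac\Delta2\,U(S^c)\le\varepsilon\min\{\lambda_N,\Delta/2\}.$$
Hence $D_0(S)+U(S^c)\le\varepsilon$. ∎
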